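# The Exact Worst-Case Cost of Calibrating on Estimated Principal Components in Gaussian Populations

Claude

*Autonomous unpublished manuscript*

*Abstract:* When many auxiliary variables are known only through their totals, survey weights can be calibrated on $r$ principal components estimated from the sample. We determine how much accuracy this estimation can cost. We consider Gaussian populations and simple random samples of size $n$, with $r/n\to\alpha\in[0,1)$. Accuracy is measured by the expected squared error on the totals of the original variables, scaled so that the Horvitz-Thompson weights give the trace of the covariance matrix. Over all dimensions and all covariance matrices, the largest ratio of this error to the sum of the discarded eigenvalues tends to $1/(1-\sqrt\alpha)$. No eigenvalue spacing is required. An explicit example shows that no rule which selects $r$ linear constraints from the centered sample has a smaller worst-case ratio. If $r$ is also negligible compared with the population size, the worst-case cost relative to calibration on the population principal components is a factor $1+\sqrt\alpha$.

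## 1. Introduction

Calibration (Deville and Särndal, 1992) adjusts the sampling weights so that they reproduce known totals. Too many constraints make the weights unstable. Cardot, Goga and Shehzad (2017) therefore proposed to calibrate on the first $r$ principal components of the $p$ auxiliary variables. These components are computed from the population when possible, and from the sample otherwise.

Their theory treats the two cases very differently. With population components it requires $r^3/n\to0$. With estimated components it requires $p^3r^3/n\to0$ and well-spaced eigenvalues. Yet in their application, where $p=336$ and $n=600$, the two methods have similar calibration errors. They leave open how far their conditions can be relaxed. We ask how much worse the estimated components can be, and whether another reduction could do better.

Later work in survey sampling gives sufficient growth conditions for full and ridge calibration (Chauvet and Goga, 2022; Dagdoug, Goga and Haziza, 2023). The closest results concern the reconstruction error of principal components analysis (PCA). The bounds of Cohen *et al.* (2015) imply that, for Gaussian data and small $r/n$, this error is at most $1+C\sqrt{r/n}$ times its optimal value with a prescribed probability, where $C$ is unspecified. Reiß and Wahl (2020) prove oracle inequalities under eigenvalue conditions, and Wahl (2022) gives minimax lower bounds, also up to constants. The bounds of Kim *et al.* (2026) for principal components regression are likewise up to constants. Exact limits are known when $p$ is proportional to $n$ and the spectral distribution converges (Ledoit and Péché, 2011; Green and Romanov, 2024). They do not control the relative error uniformly, since the discarded variance can be a negligible part of the total.

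We obtain the exact constant. For Gaussian populations, simple random sampling and $r/n\to\alpha<1$, the worst-case ratio of the scaled calibration error to the discarded variance tends to

$$\frac1{1-\sqrt\alpha}.$$

The same number is the asymptotic minimax approximation ratio for the reconstruction error of Gaussian PCA. As far as we know, it has not been determined before.

A least favorable population lies at the threshold where a small eigenvalue is absorbed by the bulk of the sample spectrum. That phase transition is known (Baik, Ben Arous and Péché, 2005; Baik and Silverstein, 2006; Paul, 2007). Our main contribution is to prove that no other spectrum, in any dimension, is worse.

Section 2 defines the criterion. Section 3 states the upper bound, and Section 4 gives the matching lower bound. Section 5 compares estimated and population components, and Section 6 discusses the scope of the results. All proofs are in the Appendix.

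## 2. Calibration Error after Dimension Reduction

Let $U=\{1,\ldots,N\}$, let $\mathbf x_k\in\mathbb R^p$ be the auxiliary vector of unit $k$, and let $t_{\mathbf x}=\sum_U\mathbf x_k$. We assume the following.

- **(H1)** The $\mathbf x_k$ are independent Gaussian vectors with a common mean and a positive definite covariance matrix $\Gamma$, whose eigenvalues are $\lambda_1\ge\cdots\ge\lambda_p$.
- **(H2)** The sample $s$ is a simple random sample without replacement of size $n<N$, independent of the $\mathbf x_k$. Moreover, $1\le r<p$ and $r\le n-3$.

Expectations refer to both the model and the design. Put

$$m=n-1,\qquad T=\sum_{j>r}\lambda_j,\qquad S=\sum_{k\in s}(\mathbf x_k-\bar{\mathbf x}_s)(\mathbf x_k-\bar{\mathbf x}_s)^\top .$$

For a $p\times r$ matrix $V$, chi-square calibration on the constant and on $V^\top\mathbf x_k$ gives

$$w_k=\frac Nn-N(\bar{\mathbf x}_s-\bar{\mathbf x}_U)^\top V(V^\top SV)^{-1}V^\top(\mathbf x_k-\bar{\mathbf x}_s).\tag{2.1}$$

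The weights $w^{\rm epc}$ use the first $r$ eigenvectors of $S$. The weights $w^{\rm pc}$ use those of $S_U$, the same matrix computed over $U$.

Our criterion is the mean of the squared calibration error examined in Section 7 of Cardot *et al.* (2017):

$$\mathcal E(w)=\frac n{N(N-n)}\,E\Big\|\sum_{k\in s}w_k\mathbf x_k-t_{\mathbf x}\Big\|^2 .$$

The Horvitz-Thompson weights have $\mathcal E=\operatorname{tr}\Gamma$.

We write $l_1(\cdot)\ge l_2(\cdot)\ge\cdots$ for the eigenvalues of a symmetric matrix. Let $\hat Q$ be the projection on the orthogonal complement of the first $r$ eigenvectors of $S$.

**Proposition 1.** *Under (H1)–(H2),*

$$\mathcal E(w^{\rm epc})=E\operatorname{tr}(\Gamma\hat Q),\qquad \mathcal E(w^{\rm pc})=\frac{n-2}{n-r-2}\,\widetilde T,$$

*where $\widetilde T=(N-1-r)^{-1}E\sum_{j>r}l_j(S_U)\le T$. If $r/N\to0$, then $\widetilde T/T\to1$ uniformly in $p$ and $\Gamma$.*

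## 3. A Sharp Bound for Calibration on Estimated Principal Components

We add one asymptotic assumption.

- **(H3)** $n\to\infty$ and $r/n\to\alpha\in[0,1)$.

**Proposition 2.** *Under (H1)–(H3),*

$$\limsup_{n\to\infty}\ \sup_{p>r}\ \sup_\Gamma\ \frac{\mathcal E(w^{\rm epc})}{T}\le\frac1{1-\sqrt\alpha}.$$

The dimension, the condition number, the eigenvalue spacings and the sampling fraction are unrestricted.

The proof bounds $\operatorname{tr}(\Gamma\hat Q)$ through the response of $\sum_{i\le r}\log l_i(S)$ to the change $\Gamma^{-1}\mapsto\Gamma^{-1}+tI$. We then introduce the discarded variables one at a time. An inequality for Marchenko-Pastur laws (Lemma 4) shows that a variable of variance $\lambda$ contributes at most $\lambda/(1-\sqrt{r/m})$, whatever the variables already present. The approximation errors are proportional to $\lambda$ (Lemma 5), which makes the bound uniform.

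## 4. A Lower Bound for Other Dimension Reductions

We call *reduction* any measurable, possibly randomized, rule that chooses $V$ in (2.1) from the centered values $(\mathbf x_k-\bar{\mathbf x}_s)_{k\in s}$, with $V^\top SV$ invertible. The rule may know the eigenvalues of $\Gamma$. Examples include sparse PCA, random projections and variable selection based on $S$.

The rule may not use the discrepancy $\bar{\mathbf x}_s-\bar{\mathbf x}_U$. Such a restriction is needed because, when $S$ is invertible, the single direction $S^{-1}(\bar{\mathbf x}_s-\bar{\mathbf x}_U)$ reproduces calibration on all $p$ variables.

**Proposition 3.** *Assume (H1)–(H3) with $\alpha>0$. Let $p=r+d$, with $d\ge1$ and $d/n\to0$. Consider the covariance matrices*

$$\Gamma=I_p-\sqrt\alpha\,\Pi,$$

*where $\Pi$ is an orthogonal projection of rank $d$. Then*

$$\liminf_{n\to\infty}\ \inf_{\text{reductions}}\ \sup_\Pi\ \frac{\mathcal E(w)}{T}\ge\frac1{1-\sqrt\alpha}.$$

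Every reduction also satisfies $\mathcal E(w)\ge T$, which gives the lower bound for $\alpha=0$. Thus Proposition 2 is sharp for every $\alpha\in[0,1)$, and the estimated components attain the minimax constant among reductions.

In this example $\lambda_r-\lambda_{r+1}=\sqrt\alpha$. The worst case therefore occurs with a fixed spectral gap and a bounded condition number.

## 5. Comparison with the Population Principal Components

The criterion $\mathcal E$ has a multipurpose interpretation. Consider study variables

$$y_k=\beta_0+\mathbf x_k^\top\beta+\varepsilon_k,\qquad E\beta\beta^\top=I_p.\tag{5.1}$$

Here the $\varepsilon_k$ are centered and uncorrelated with variance $\sigma^2\ge0$, and $\beta$, $(\varepsilon_k)$ and $((\mathbf x_k),s)$ are independent. Then $\operatorname{MSE}(w)=E(\sum_sw_ky_k-\sum_Uy_k)^2$ is an average over study variables.

**Proposition 4.** *Assume (H1)–(H3), model (5.1) and $r/N\to0$. Then*

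$$\lim_{n\to\infty}\ \sup_{p,\Gamma}\frac{\mathcal E(w^{\rm epc})}{\mathcal E(w^{\rm pc})}
=\lim_{n\to\infty}\ \sup_{p,\Gamma,\sigma}\frac{\operatorname{MSE}(w^{\rm epc})}{\operatorname{MSE}(w^{\rm pc})}=1+\sqrt\alpha .$$

*Without the condition $r/N\to0$, the lower limits of both suprema are still at least $1+\sqrt\alpha$. This lower bound remains true when $w^{\rm epc}$ is replaced by the weights of any reduction.*

Consequently, under (H1)–(H3) and for any sampling fraction, the worst-case cost of estimating the components vanishes if and only if $r/n\to0$.

## 6. Discussion and Concluding Remarks

For Gaussian populations and these criteria, the worst-case cost of estimating the components is governed by $r/n$. It is asymptotically less than a factor two when $r/N\to0$. For $n=600$, the expression $1+\sqrt{r/n}$ equals $1.19$ at $r=21$ and $1.41$ at $r=100$. These values are only indicative for the electricity data of Cardot *et al.* (2017), for which (H1) is not claimed.

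Our results average over the population model and over the variables. They do not give a design-based expansion for one fixed study variable, and so they complement Proposition 2 of that paper. The lower bound does not cover ridge calibration, which is not a reduction to $r$ constraints. We have not determined the constant for non-Gaussian populations, nor the exact ratio in Proposition 4 when $r/N$ has a positive limit.

## Appendix: Proofs

Constants denoted by $C$ depend at most on $\alpha$. We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Divided differences are $f[x,y]=(f(x)-f(y))/(x-y)$, with $f[x,x]=f'(x)$. For a nonnegative matrix $A$ with eigenvectors $v_i$, let $A_r^+=\sum_{i\le r}v_iv_i^\top/l_i(A)$.

### Known results

Let $G$ be an $m\times q$ standard Gaussian matrix, with columns $g_j$.

**(F1)** (Gordon, 1988, Lemma 3.1.) Let $\gamma\in\mathbb R$, $g\in\mathbb R^m$ and $h\in\mathbb R^q$ be standard Gaussian, independent of each other and of $G$. For continuous $\psi$, the variable $\min_{\|y\|=1}(\|Gy\|-\psi(y))+\gamma$ stochastically dominates $\min_{\|y\|=1}(\|g\|-h^\top y-\psi(y))$.

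**(F2)** (Gordon, 1985, with Gaussian concentration.) For $\Sigma\succeq0$ and $x\ge0$, with probability at least $1-2e^{-x^2/2}$,

$$\sup_{\|e\|=1}\Big|\,\|\Sigma^{1/2}G^\top e\|-\sqrt{\operatorname{tr}\Sigma}\,\Big|\le(\sqrt m+1+x)\sqrt{\|\Sigma\|}.$$

If $q\le m$, the smallest singular value of $G$ has mean at least $\sqrt m-\sqrt q$.

**(F3)** (Halko *et al.*, 2011, Proposition 10.4.) If $m-q\ge4$ and $x\ge1$, the pseudoinverse satisfies $\Pr\{\|G^+\|\ge ex\sqrt m/(m-q+1)\}\le x^{-(m-q)}$.

**(F4)** (Silverstein and Bai, 1995; Silverstein and Choi, 1995.) Fix $m$ and $\lambda_1,\ldots,\lambda_q>0$. Let $G_b$ be a $bm\times bq$ standard Gaussian matrix. As $b\to\infty$, the spectral distribution of $(bm)^{-1}G_b(\operatorname{diag}(\lambda_j)\otimes I_b)G_b^\top$ converges to a compactly supported law $\nu$. Put $\varphi(z)=\int(x-z)^{-1}d\nu(x)$. For $z\in\mathbb C^+$, the number $\omega(z)=-1/\varphi(z)$ is the unique solution in $\mathbb C^+$ of

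$$z=Z(\omega):=\omega u(\omega),\qquad u(\omega)=1+\frac1m\sum_{j\le q}\frac{\lambda_j}{\omega-\lambda_j}.\tag{A.1}$$

The function $\varphi$ extends continuously to $(0,\infty)$, where $\nu$ has density $\operatorname{Im}\varphi/\pi$. Moreover, $\nu(0,\infty)=\min(1,q/m)$.

### Proof of Proposition 1

The vector $\bar e=\bar{\mathbf x}_s-\bar{\mathbf x}_U$ is $\mathcal N(0,(1/n-1/N)\Gamma)$ and is independent of the centered sample. By (2.1),

$$\sum_sw_k\mathbf x_k-t_{\mathbf x}=N\big(I-SV(V^\top SV)^{-1}V^\top\big)\bar e.\tag{A.2}$$

For $w^{\rm epc}$ the matrix in parentheses is $\hat Q$, which gives the first formula.

Extend $w$ by zero outside $s$. Then

$$\|w-\mathbf 1\|^2=\frac{N(N-n)}n+N^2\,\bar e^\top V(V^\top SV)^{-1}V^\top\bar e.\tag{A.3}$$

The law of the centered population matrix is invariant under rotations of $\mathbf 1^\perp$. Hence the span $\mathcal Z$ of its first $r$ left singular vectors is uniform and independent of the singular values. Given these objects, each remaining left singular vector is uniform on the unit sphere of $(\mathbf 1,\mathcal Z)^\perp$, a space of dimension $N-1-r$.

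The vector $w^{\rm pc}-\mathbf 1$ lies in this space and depends only on $(s,\mathcal Z)$. The expected squared error is therefore $\widetilde T\,E\|w^{\rm pc}-\mathbf 1\|^2$. Since $\mathcal Z$ has the law of the span of $r$ centered standard Gaussian columns, (A.3) and the mean of an inverse Wishart matrix give

$$E\|w^{\rm pc}-\mathbf 1\|^2=\frac{N(N-n)}n\Big(1+\frac r{m-r-1}\Big).\tag{A.4}$$

This proves the second formula.

The nonzero eigenvalues of $S_U$ are distributed as those of $K=\sum_j\lambda_jg_jg_j^\top$, with $g_j\in\mathbb R^{N-1}$. Projecting orthogonally to $g_1,\ldots,g_r$ shows that $\widetilde T\le T$.

For the converse, choose $q$ with $r/q\to0$ and $q/N\to0$. Split $K=K'+K''$ according to whether $j\le q$ or $j>q$. Then

$$\sum_{j>r}l_j(K)\ge\sum_{j>r}l_j(K')+\operatorname{tr}K''-r\|K''\|.$$

By (F2), $El_j(K')\ge\lambda_j(\sqrt{N-1}-\sqrt q)^2$ for $j\le\min(p,q)$. Since $\lambda_j\le T/(q-r)$ for $j>q$, (F2) also gives $E\|K''\|\le CT(1+N/(q-r))$. The right side thus has mean at least $(1-o(1))NT$. $\square$

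### Five lemmas

**Lemma 1.** *Let $G$ be $m\times q$ standard Gaussian, with $q/m$ tending to a limit in $(0,1)$. Let $\Sigma=\operatorname{diag}(\sigma_i)$ and $\omega>0$, with $\omega/\min_i\sigma_i$ bounded by a constant less than $1$. Put $z=\omega\big(1-m^{-1}\sum_i\sigma_i/(\sigma_i-\omega)\big)$. Then*

$$G^\top G\succeq(1-o_p(1))\,mz\,\Sigma^{-1}.$$

*Proof.* We may assume $z>0$. Let $D=(I-\omega\Sigma^{-1})^{-1}$ and $\psi(y)=(mz\,y^\top\Sigma^{-1}y)^{1/2}$. For unit $y$ we have $y^\top D^{-1}y+\omega y^\top\Sigma^{-1}y=1$. Also, $mz/\omega=m-\operatorname{tr}D$. The Cauchy-Schwarz inequality gives

$$h^\top y+\psi(y)\le(h^\top Dh+m-\operatorname{tr}D)^{1/2}=\sqrt m+O_p(1),$$

because $\|D\|$ is bounded. By (F1), $\|Gy\|\ge\psi(y)-O_p(1)$ uniformly in unit $y$. By (F3), the error term is $o_p(\min_y\|Gy\|)$. $\square$

**Lemma 2.** *(a) If $S$ is Wishart with $m\ge r+2$ degrees of freedom and positive definite covariance $\Gamma$ of size at least $r$, then $E\operatorname{tr}(\Gamma S_r^+)\le r/(m-r-1)$.*

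*(b) In the setting of (F4), if $\tau>0$ and $\alpha'=\nu(\tau,\infty)\in(0,1)$, then*

$$\frac1\pi\int_\tau^\infty\frac{\operatorname{Im}\omega(x)}{x^2}\,dx\le\frac{\alpha'}{1-\alpha'}.$$

*Proof.* Let $A\succeq0$, and suppose that $A$ and $A+vv^\top$ both have a gap after their $j$th eigenvalue. For $t\ge0$,

$$f(t)=\prod_{i\le j}l_i(A+tvv^\top)=\max_{V^\top V=I_j}\det V^\top(A+tvv^\top)V.$$

This is a maximum of affine functions, so it is convex. Its logarithmic derivatives at $0$ and $1$ are $L=v^\top A_j^+v$ and $h=v^\top(A+vv^\top)_j^+v$. Convexity gives $f(1)\ge(1+L)f(0)$ and $f(0)\ge(1-h)f(1)$. Hence

$$L\le h/(1-h).\tag{A.5}$$

For (a), take $A=S$, $j=r$ and an independent $v\sim\mathcal N(0,\Gamma)$. Then $h$ is a diagonal entry of the projection on the first $r$ left singular vectors of a Gaussian matrix with $m+1$ rows. By rotation invariance, as in Läuter (1996), $h$ is $\operatorname{Beta}(r/2,(m+1-r)/2)$. Thus $E\,h/(1-h)=r/(m-r-1)$.

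For (b), approximate $\nu$ weakly by laws $\nu'=\sum_ip_i\delta_{x_i}$ with finitely many distinct positive atoms. Take $v_i=\sqrt{p_ix_i}$ and $A=\operatorname{diag}(x_i)-vv^\top\succeq0$. Let $j$ be the number of atoms above $\tau$, so that $h=\nu'(\tau,\infty)$. The eigenvalues of $A$ strictly interlace the $x_i$. By (A.5), the spectral measure $\chi'$ of $A$ at $v$ satisfies

$$\int_{x>\tau}x^{-1}d\chi'\le h/(1-h).$$

By the Sherman-Morrison formula, $\chi'$ has Stieltjes transform $-1/(z\varphi_{\nu'}(z))-1$. It therefore converges vaguely to a measure with transform $\omega(z)/z-1$, whose density on $(0,\infty)$ is $\operatorname{Im}\omega(x)/(\pi x)$. Lower semicontinuity completes the proof. $\square$

**Lemma 3.** *Let $\lambda>0$, $x,y\in\mathbb R$, $\kappa\in[0,1]$ and $h(\cdot)=(\cdot-y)_+^2$. Put $A=h[x,\lambda]+h[0,\lambda]-h'(\lambda)$ and $A_0=h[x,0]$. Then*

$$2\kappa(1-\kappa)A\le A_0+\kappa^2(2y-x).$$

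*Proof.* Note that $A_0\ge0$. Suppose first that $y\le0$. If $x\ge y$, then $A=A_0=x-2y$. If $x<y$, then

$$A=x-2y+\frac{(x-y)^2}{\lambda-x},$$

and $A_0$ is the same expression at $\lambda=0$. In both cases $x-2y\le A\le A_0$. The claim follows from $2\kappa-\kappa^2\le1$.

If $y>0$ and $x\le y$, the two divided differences in $A$ are each at most $(\lambda-y)_+$. Thus $A\le0$, while $2y-x>0$.

Finally, let $0<y<x$. Then $A_0=(x-y)^2/x$. We have $A=(x-y)^2/(x-\lambda)$ if $\lambda\le y$, and $A=x-2y+y^2/\lambda$ otherwise. In both cases $A\le x-y$. The right side minus the left side is therefore at least $(x-y-\kappa x)^2/x$. $\square$

We now define the deterministic effect of one additional variable. In the setting of (F4), let $q\ge r$ and $m>r$, and choose $\tau>0$ with

$$m\,\nu(\tau,\infty)=r-\tfrac12 .$$

For $\lambda>0$, let $\xi(x)=\pi^{-1}\arg(1+\lambda\varphi(x))\in[0,1]$. The exponential representation of Pick functions gives

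$$\log(1+\lambda\varphi(z))=\int_0^\infty\frac{\xi(x)}{x-z}\,dx.\tag{A.6}$$

Define

$$J(\lambda_1,\ldots,\lambda_q;\lambda)=\int_\tau^\infty\frac{\xi(x)}x\,dx.$$

For $t\ge0$, write $\lambda(t)=\lambda/(1+t\lambda)$, and similarly for $\lambda_j(t)$.

**Lemma 4.** *The point $\tau$ is unique. With $\ell_*=\sqrt{r/m}\big/\big(1-\sqrt{r/m}\big)$, we have, for all $t\ge0$,*

$$J(\lambda_1(t),\ldots,\lambda_q(t);\lambda(t))-J(\lambda_1,\ldots,\lambda_q;\lambda)\le t\,\ell_*\,\lambda .$$

*Proof.* Integrals in $z$ run through $\mathbb C^+$ from $\tau$ to a large real point. Integrals in $\omega$ run along the image of this path.

*Step 1: smoothness.* We have

$$r-\tfrac12=\frac m\pi\operatorname{Im}\int\varphi\,dz=-\frac1\pi\operatorname{Im}\int\Big[\frac{m-q}\omega+\sum_j\Big(\frac1{\omega-\lambda_j}-\frac{\lambda_j}{(\omega-\lambda_j)^2}\Big)\Big]d\omega .$$

The endpoint $\omega_*=\omega(\tau)$ is not a pole of the integrand, since $Z(\omega_*)=\tau\in(0,\infty)$. If it were real, the right side would be an integer. Hence $\omega_*=a+ib$ with $b>0$. The density at $\tau$ is then $b/(\pi|\omega_*|^2)>0$, so $\tau$ is unique.

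The equation $\operatorname{Im}Z(\omega_*)=0$ reads $\sum_j\lambda_j^2/|\omega_*-\lambda_j|^2=m$. Since $b>0$, it follows that

$$Z'(\omega_*)=1-\frac1m\sum_j\frac{\lambda_j^2}{(\omega_*-\lambda_j)^2}\ne0.$$

By the implicit function theorem, $\varphi$ continues analytically near the whole path, and $\varphi$, $\tau$ and $J$ are smooth in $t$. The maps $\lambda\mapsto\lambda(t)$ form a semigroup and $\lambda(t)\le\lambda$. It therefore suffices to prove that $\ell:=\dot J/\lambda\le\ell_*$, where a dot denotes $\partial_t$ at $t=0$.

*Step 2: the derivative.* Equation (A.1) at time $t$ is

$$z=-\frac1\varphi+\frac1m\sum_j\frac1{\varphi+t+1/\lambda_j}.$$

Differentiating in $t$ and in $z$ gives $\dot\varphi+1=\omega'(z)$. At fixed $\tau$, the mass $\nu(\tau,\infty)$ thus has derivative $-b/\pi$. Dividing by the density gives $\dot\tau=-|\omega_*|^2$.

By (A.6), $J=\pi^{-1}\operatorname{Im}\int\log(\varphi+t+1/\lambda)\,dz/z$, since real constants do not contribute. Therefore

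$$\ell=\frac1\pi\operatorname{Im}\int\frac{d\omega}{u(\omega)(\omega-\lambda)}+\frac{|\omega_*|^2}{\tau}\,\frac{\xi(\tau)}\lambda .$$

The rational function $1/u$ maps $\mathbb C^+$ into itself and equals $1$ at infinity. So

$$\frac1{u(\omega)}=1+\int\frac{d\rho(x)}{x-\omega}$$

for a positive, finitely supported measure $\rho$ on $\mathbb R$. For real $x$, put

$$\theta(x)=\frac{\arg(\omega_*-x)}\pi,\qquad D(x)=|\omega_*-x|^2,\qquad d\tilde\rho=\frac{d\rho}D .$$

Then $\xi(\tau)=\theta(\lambda)-\theta(0)$. For $y\in\{0,\lambda\}$, partial fractions give

$$\frac1\pi\operatorname{Im}\int\frac{d\omega}{u(\omega)(\omega-y)}=-\theta(y)+\int\theta[x,y]\,d\rho(x).$$

The imaginary and real parts of $1/u(\omega_*)=\omega_*/\tau$ give

$$\int d\tilde\rho=\frac1\tau,\qquad\int(2a-x)\,d\tilde\rho=1.\tag{A.7}$$

Combining these identities,

$$\ell=\int\Big\{D(x)\theta[x,\lambda]+D(0)\theta[0,\lambda]+(x-2a)\theta(\lambda)\Big\}d\tilde\rho .\tag{A.8}$$

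Let $L$ be the left side of Lemma 2(b), so that $L\le r/(m-r)$. Integration by parts in $L=\pi^{-1}\operatorname{Im}\int\omega\,z^{-2}dz$ gives

$$L=\frac b{\pi\tau}+\frac1\pi\operatorname{Im}\int\frac{d\omega}{\omega u(\omega)}
=\int\Big\{\frac b\pi+D(x)\theta[x,0]+(x-2a)\theta(0)\Big\}d\tilde\rho .\tag{A.9}$$

*Step 3: reduction to Lemma 3.* Put $H(x)=D(x)\theta(x)+b(x-a)/\pi$. Since $\theta'=b/(\pi D)$,

$$H'(x)=2(x-a)\theta(x)+\frac{2b}\pi,\qquad H'''(x)=\frac{4b^3}{\pi D(x)^2},$$

and $H$, $H'$ and $H''$ vanish at $-\infty$. Taylor's formula gives

$$H(x)=E(x-Y)_+^2,$$

where $Y$ has density $2b^3/(\pi D^2)$. This is a shifted and rescaled Student law with three degrees of freedom and mean $a$.

We also have $H[x,y]=D(x)\theta[x,y]+(x+y-2a)\theta(y)+b/\pi$. Thus (A.8) and (A.9) become

$$\ell=\int\big\{H[x,\lambda]+H[0,\lambda]-H'(\lambda)\big\}\,d\tilde\rho,\qquad L=\int H[x,0]\,d\tilde\rho .$$

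Apply Lemma 3 with $y=Y$, take expectations, and integrate against $\tilde\rho$. By (A.7),

$$2\kappa(1-\kappa)\,\ell\le L+\kappa^2\le\frac r{m-r}+\kappa^2 .$$

The choice $\kappa=\sqrt r/(\sqrt m+\sqrt r)$ gives $\ell\le\ell_*$. $\square$

For independent standard Gaussian vectors $g_j\in\mathbb R^m$ and $q\ge r$, put

$$K_q=\sum_{j\le q}\lambda_jg_jg_j^\top,\qquad\Lambda_q=\sum_{i\le r}\log l_i(K_q).$$

**Lemma 5.** *Let $r/m\to\alpha\in(0,1)$ and fix $M\ge1$. There is a sequence $\eta_m\to0$ with the following property. Suppose that $q\ge r$, that $\lambda_1\ge\cdots\ge\lambda_{q+1}>0$, and that*

$$\sum_{i=j}^{q+1}\lambda_i\le Mm\lambda_j\qquad(r<j\le q+1).\tag{A.10}$$

*Then*

$$E\big|\Lambda_{q+1}-\Lambda_q-J(\lambda_1,\ldots,\lambda_q;\lambda_{q+1})\big|\le\eta_m\,\frac{\lambda_{q+1}}{\lambda_{r+1}} .$$

*Proof.* By scale invariance, take $\lambda_{r+1}=1$. Write $\lambda=\lambda_{q+1}$, $g=g_{q+1}$ and $\Delta=\Lambda_{q+1}-\Lambda_q$. It suffices to show that every sequence of admissible spectra has a subsequence along which $E|\Delta-J|/\lambda\to0$. Condition (A.10) implies

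$$\sum_{j>r:\ \lambda_j\le\delta}\lambda_j\le Mm\delta\qquad(0<\delta\le1).\tag{A.11}$$

Let $A=K_q/m$ have eigenvalues $a_i$ and spectral distribution $\hat\nu$. Let $a_i'$ be the eigenvalues of $K_{q+1}/m$, and put $\hat\xi=\sum_i1_{(a_i,a_i')}$. Interlacing and the determinant lemma give, for $y>0$,

$$\Delta=\int_{a_r}^\infty\frac{\hat\xi(x)}x\,dx,\qquad\int\frac{\hat\xi(x)}{x+y}\,dx=\log\Big(1+\frac\lambda mg^\top(A+y)^{-1}g\Big).\tag{A.12}$$

In particular, $0\le\Delta/\lambda\le\|g\|^2/(ma_r)$. This is bounded in $L^2$ by (F3), since $\lambda_r\ge1$. Convergence in probability to a finite common limit is therefore enough.

*Step 1: Stieltjes transforms.* Fix $y>0$. Put $\hat\varphi=m^{-1}\operatorname{tr}(A+y)^{-1}$ and $\hat\varphi_j=m^{-1}g_j^\top(A_{-j}+y)^{-1}g_j$, where $A_{-j}$ omits the $j$th term. A conditional variance bound and interlacing give $E|\hat\varphi_j-\hat\varphi|\le C/(y\sqrt m)$. The Sherman-Morrison formula gives

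$$1=y\hat\varphi+\frac1m\sum_{j\le q}\frac{\lambda_j\hat\varphi_j}{1+\lambda_j\hat\varphi_j}.$$

Replacing $\hat\varphi_j$ by $\hat\varphi$ changes the $j$th fraction by at most $\min(\lambda_j,1/\hat\varphi)|\hat\varphi_j-\hat\varphi|$. We have $\sum_{j>r}\lambda_j\le Mm$. By (F2), $a_{r+1}=O_p(1)$, so $1/\hat\varphi=O_p(1)$. The total change is thus $o_p(1)$.

The function $x\mapsto yx+m^{-1}\sum_j\lambda_jx/(1+\lambda_jx)$ has slope at least $y$, and it equals $1$ at $\varphi(-y)$. Hence $\hat\varphi-\varphi(-y)\to0$ in probability. The same holds with $m^{-1}g^\top(A+y)^{-1}g$ in place of $\hat\varphi$.

*Step 2: limits.* Consider the measures

$$d\Xi=\frac{\xi(x)\,dx}{\lambda(1+x)},\qquad d\hat\Xi=\frac{\hat\xi(x)\,dx}{\lambda(1+x)}$$

on the compact space $[0,\infty]$. By (A.6), $\Xi$ has mass at most $1$. Pass to a subsequence along which $\lambda\to\lambda_0\in[0,1]$, $\nu\to\nu_0$ and $\Xi\to\Xi_0$.

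The functions $(1+x)/(y+x)$, $y>0$, span a dense subspace of $C[0,\infty]$. By Step 1, (A.6) and (A.12), we have $\hat\nu\to\nu_0$ and $\hat\Xi\to\Xi_0$ in probability.

For $0<\omega<1$, let

$$Z_1(\omega)=\omega\Big(1-\frac1m\sum_{i\le r}\frac{\lambda_i}{\lambda_i-\omega}\Big),\qquad\zeta=\sup_{0<\omega<1}\liminf_mZ_1(\omega).$$

Then $\zeta>0$, because $\lambda_r\ge1$ and $\alpha<1$. Lemma 1 gives $a_r\ge\zeta-o_p(1)$. Applied to the replicated matrices in (F4), it also gives $\nu[Z_1(\omega),\infty)\ge r/m$. Hence $\tau\ge Z_1(\omega)$.

Along a further subsequence all these convergences are almost sure. All limit points of $a_r$ and of $\tau$ then lie in the closed interval

$$\mathcal I=\{x\in[\zeta,\infty]:\ \nu_0(x,\infty]\le\alpha\le\nu_0[x,\infty]\}.$$

Since

$$\frac\Delta\lambda=\int_{a_r}^\infty\Big(1+\frac1x\Big)d\hat\Xi,\qquad\frac J\lambda=\int_\tau^\infty\Big(1+\frac1x\Big)d\Xi,$$

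it remains to prove that $\Xi_0(\mathcal I)=0$.

The interior of $\mathcal I$ has no $\nu_0$-mass. Also $\Xi_0\{\infty\}=0$, because (A.6) gives $\int(1+x)/(y+x)\,d\Xi_0\le1/y$ for all $y>0$. Let $\varphi_0$ be the Stieltjes transform of $\nu_0$ restricted to $[0,\infty)$.

*Step 3: the case $\lambda_0=0$.* Here $d\Xi_0=d\nu_0/(1+x)$. It suffices to exclude an atom of $\nu_0$ at a point $x\in(0,\infty)$.

At such an atom, $-1/\varphi_0(x+i\eta)$ tends to $0$, with argument tending to $\pi/2$, as $\eta\downarrow0$. For small $\eta$ and large $m$, the number $\omega=\omega(x+i\eta)$ therefore satisfies $|\omega|\le1$ and $|\omega-\lambda_j|\ge\max(|\omega|,\lambda_j)/2$. By (A.1),

$$x\le|\omega|+\frac2m\sum_j\min(\lambda_j,|\omega|)\le3|\omega|+4M\sqrt{|\omega|}.$$

The last inequality splits the terms $j>r$ at $\lambda_j=\sqrt{|\omega|}$ and uses (A.11). Letting $m\to\infty$ and then $\eta\downarrow0$ gives a contradiction.

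*Step 4: the case $\lambda_0>0$.* Now $\Xi_0$ has a bounded density. By (A.6) and Stieltjes inversion, it suffices to show that $1+\lambda_0\varphi_0(x)\ge0$ in the interior of $\mathcal I$.

If this fails at $x$, then $\omega_0=-1/\varphi_0(x)\in(0,\lambda_0)$. All $\lambda_j$ are at least $\lambda$, and $q=O(m)$ by (A.11). Thus the functions $Z$ are uniformly Lipschitz near $\omega_0$. In the equation $Z(\omega(x+i\eta))=x+i\eta$, let $m\to\infty$ and then $\eta\downarrow0$. This gives $Z(\omega_0)\to x$.

The terms $j>r$ of $u(\omega_0)$ are negative, so $Z(\omega_0)\le Z_1(\omega_0)$. Hence $x\le\zeta$, which is impossible for an interior point of $\mathcal I$. $\square$

### Proof of Proposition 2

Assume first that $\alpha>0$. We may take $\Gamma$ diagonal and $S=X^\top X$, where $X=G\Gamma^{1/2}$ and $G$ is $m\times p$. Subscripts $1$ and $2$ refer to the first $r$ and the remaining coordinates. Put $B=\hat Q\Gamma\hat Q$, so that $\mathcal E(w^{\rm epc})=E\operatorname{tr}B$.

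*Step 1: rough bounds.* Let $\hat Q_1$ and $\hat Q_2$ be the row blocks of $\hat Q$. Then

$$\Gamma_1^{1/2}\hat Q_1=G_1^+(X\hat Q-X_2\hat Q_2).$$

By the Eckart-Young theorem, the spectral and Frobenius norms of $X\hat Q$ are at most those of $X_2$. Hence

$$\|B\|\le\lambda_{r+1}+4\|G_1^+\|^2\|X_2\|^2,\qquad\operatorname{tr}B\le T+4\|G_1^+\|^2\|X_2\|_F^2.\tag{A.13}$$

By (F3), $\operatorname{tr}B/T$ is bounded in $L^2$, uniformly in $\Gamma$. Events whose probability tends to zero uniformly can therefore be discarded.

*Step 2: a determinant inequality.* Let $K_q(t)$ and $\Lambda_q(t)$ be built from the $\lambda_j(t)$ and the same $G$. Then $K_p(t)=X(I+t\Gamma)^{-1}X^\top$. Let $\hat V$ contain the first $r$ right singular vectors of $X$. Compressing $K_p(t)$ to the first $r$ left singular vectors gives

$$e^{\Lambda_p(t)-\Lambda_p(0)}\ge\det\big(\hat V^\top(I+t\Gamma)^{-1}\hat V\big)=\frac{\det(I+tB)}{\det(I+t\Gamma)}.$$

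The equality is Jacobi's identity for complementary minors. Also,

$$\Lambda_r(t)-\Lambda_r(0)=-\sum_{i\le r}\log(1+t\lambda_i).$$

Using $x/(1+x)\le\log(1+x)\le x$, we obtain

$$\frac{t\operatorname{tr}B}{1+t\|B\|}\le tT+(\Lambda_p-\Lambda_r)(t)-(\Lambda_p-\Lambda_r)(0).\tag{A.14}$$

*Step 3: the larger discarded eigenvalues.* Fix $\epsilon\in(0,1)$ and a large $M$. Put

$$\mu=\lambda_{r+1}+T/m,\qquad t=\epsilon/\mu,\qquad T_j=\sum_{i>j}\lambda_i.$$

For $j>r$ we have $\lambda_j/2\le\lambda_j(t)\le\lambda_j$. Let $j_0$ be the smallest $j\ge r$ such that $T_j\ge Mm\lambda_{j+1}$, with $\lambda_{p+1}=0$.

For $r\le q<j_0$, condition (A.10) holds at times $0$ and $t$ with constant $2M$. If $j_0>r$, we also have $\mu\le(M+1)\lambda_{r+1}$. Summing Lemmas 4 and 5 over these $q$ gives

$$(\Lambda_{j_0}-\Lambda_r)(t)-(\Lambda_{j_0}-\Lambda_r)(0)\le t\ell_*(T-T_{j_0})+W_1,\tag{A.15}$$

where $W_1\ge0$ and $EW_1\le3(M+1)\eta_mT/\mu$.

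*Step 4: the remaining eigenvalues.* By (F2), (F3) and (A.13), there is an event $\mathcal G$, whose probability tends to $1$ uniformly, on which $\|B\|\le C\mu$ and, for $t'\in\{0,t\}$,

$$l_r(K_p(t'))\ge\frac{m\mu}C,\qquad\big\|K_p(t')-K_{j_0}(t')-T_{j_0}(t')I\big\|\le\frac{CT}{\sqrt M}.$$

For the first bound, the first $r$ columns give $l_r\ge m\lambda_{r+1}/C$. The other columns give $l_r\ge T/C$ when $T/(m\lambda_{r+1})$ exceeds an absolute constant. The second bound uses the definition of $j_0$.

Since $T\le m\mu$, Weyl's inequality shows that, on $\mathcal G$ and for large $M$,

$$\Big|(\Lambda_p-\Lambda_{j_0})(t')-\sum_{i\le r}\log\Big(1+\frac{T_{j_0}(t')}{l_i(K_{j_0}(t'))}\Big)\Big|\le\frac{CT}{\mu\sqrt M}.$$

Both $T_{j_0}(t')$ and $l_i(K_{j_0}(t'))$ decrease with $t'$. Hence, on $\mathcal G$,

$$(\Lambda_p-\Lambda_{j_0})(t)-(\Lambda_p-\Lambda_{j_0})(0)\le T_{j_0}W_2+\frac{CT}{\mu\sqrt M},\tag{A.16}$$

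where

$$W_2=\sum_{i\le r}\Big(\frac1{l_i(K_{j_0}(t))}-\frac1{l_i(K_{j_0}(0))}\Big)\ge0.$$

Since $\partial_{t'}\lambda_j(t')=-\lambda_j(t')^2$, the derivative of $\sum_{i\le r}1/l_i(K_{j_0}(t'))$ is $\operatorname{tr}(\Gamma S_r^+)$, computed for the first $j_0$ variables at time $t'$. Lemma 2(a) gives $EW_2\le tr/(m-r-1)$. This is at most $t\ell_*$ for large $m$.

*Step 5: conclusion.* Insert (A.15) and (A.16) in (A.14), take expectations on $\mathcal G$, and divide by $tT$. We get

$$\frac{E[\operatorname{tr}B;\mathcal G]}T\le(1+C\epsilon)\Big(1+\ell_*+\frac{3(M+1)\eta_m}\epsilon+\frac C{\epsilon\sqrt M}\Big).$$

The right side does not depend on $p$ or $\Gamma$. Let $m\to\infty$, then $M\to\infty$, then $\epsilon\to0$. Since $1+\ell_*\to1/(1-\sqrt\alpha)$, the result follows for $\alpha>0$.

For $\alpha=0$, let $R(m,r)=\sup_{p,\Gamma}E\operatorname{tr}(\Gamma\hat Q)/T$. Add one observation and one independent variable whose variance tends to infinity. By the block inverse formula, the first sample eigenvector tends to the new coordinate. The remaining spectral projections tend to those of the Schur complement, which is Wishart with $m$ degrees of freedom and covariance $\Gamma$.

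Fatou's lemma gives $R(m,r)\le R(m+1,r+1)$. Iterating $\lfloor\delta m\rfloor$ times yields

$$\limsup R(m,r)\le\Big(1-\sqrt{\delta/(1+\delta)}\Big)^{-1}$$

for every $\delta>0$. Let $\delta\downarrow0$. $\square$

### Proof of Proposition 3

The correction in (A.2) lies in the column space of $SV$. Let $Q$ project on its orthogonal complement, which has dimension $p-r$. Since $\bar e$ is independent of $Q$,

$$\mathcal E(w)\ge E\operatorname{tr}(\Gamma Q)\ge T.\tag{A.17}$$

This holds for every $\Gamma$.

Put $c=1-\sqrt\alpha$ and draw $\Pi$ uniformly. Its posterior density given the centered sample is proportional to $\exp\{-\frac12(c^{-1}-1)\operatorname{tr}(S\Pi)\}$. We use a standard symmetry argument for this Bingham law (see Besson, Dobigeon and Tourneret, 2011).

In an eigenbasis of $S$, sign changes show that the posterior mean of $\Pi$ is diagonal. If $l_i(S)\ge l_j(S)$, pair each $\Pi$ with its image under the exchange of coordinates $i$ and $j$. The member with $\Pi_{jj}\ge\Pi_{ii}$ has the larger density. Thus the posterior mean of $\Pi_{jj}-\Pi_{ii}$ is nonnegative.

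It follows that $\hat Q$ minimizes the posterior mean of $\operatorname{tr}(\Gamma Q)$ over projections of rank $d$. Its risk does not depend on $\Pi$. By (A.17), every reduction satisfies

$$\sup_\Pi\mathcal E(w)\ge E\operatorname{tr}(\Gamma\hat Q),\qquad\Gamma=\operatorname{diag}(I_r,cI_d).$$

Write $S=\Gamma^{1/2}G^\top G\Gamma^{1/2}$. The limiting spectral law of $G^\top G/m$ has lower edge $c^2$, and $d=o(m)$. Hence

$$l_{r+1}(S)\le l_{r+1}(G^\top G)\le m(c^2+o_p(1)).$$

Fix a small $\delta>0$. Apply Lemma 1 with $\Sigma=\operatorname{diag}(I_r,(c-\delta)I_d)$ and $\omega=c-2\delta$. Then

$$z\to\omega\Big(1-\frac\alpha{1-\omega}\Big)=c^2-\frac{4\delta^2}{1-\omega}.$$

Let $v=(v_1,v_2)$ be a unit vector in the range of $\hat Q$. Evaluating the inequality of Lemma 1 at $\Gamma^{1/2}v$ gives, uniformly in $v$,

$$c^2+o_p(1)\ge\big(c^2-C\delta^2-o_p(1)\big)\Big(1+\frac\delta{c-\delta}\|v_2\|^2\Big).$$

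Thus $\sup_v\|v_2\|^2\le C\delta+o_p(1)$. Since $\delta$ is arbitrary, $\operatorname{tr}(\Gamma\hat Q)/d\to1$ in probability. This ratio is bounded, so it also converges in mean. As $T=cd$, the proposition follows. $\square$

### Proof of Proposition 4

By Proposition 1, $\mathcal E(w^{\rm pc})\le(1+o(1))T/(1-\alpha)$ uniformly, with asymptotic equality if $r/N\to0$. Propositions 2 and 3, together with (A.17) when $\alpha=0$, give the statements on $\mathcal E$, because

$$\frac{1-\alpha}{1-\sqrt\alpha}=1+\sqrt\alpha.$$

Under (5.1), all the weights considered sum to $N$, so

$$\operatorname{MSE}(w)=\frac{N(N-n)}n\,\mathcal E(w)+\sigma^2E\|w-\mathbf 1\|^2.$$

By (A.3), (A.4) and Lemma 2(a), the second term is no larger for $w^{\rm epc}$ than for $w^{\rm pc}$. This transfers the upper bound to the mean squared error. Taking $\sigma=0$ transfers the lower bounds. $\square$
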